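# Shortlisting $K$ Classes with $\sqrt K$ Projection Vectors: Metric Compression and Theoretical Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance metric learning (DML) looks for a linear map under which examples of the same class are closer than examples of different classes. Suppose that a map with $R$ projection vectors achieves this for $K$ classes in $\mathbb R^D$, and let $m=\min(R,K)$. Without a margin, standard arguments give a predictor with $m$ projection vectors, learned from about $(D+K)m$ examples. We show that $m$ can be replaced by $\sqrt m$ when the task is to place the true class in a shortlist containing any fixed fraction of the classes. No margin and no assumption on the shape or frequency of the classes is needed. Up to logarithmic factors, we prove that (1) $\sqrt m$ projection vectors shortlist every training example correctly; (2) $(D+K)\sqrt m$ examples suffice for generalization; (3) each class needs only $(1+D/K)\sqrt m$ examples of its own. We prove matching lower bounds for $K\le D/2$. In that range, an unrestricted metric needs $\widetilde\Theta(D/\sqrt K)$ examples per class, whereas linearly separable classes can need $\widetilde\Omega(D)$ each.

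## 1 Introduction

DML [1, 2] measures the distance between $\mathbf x,\mathbf x'\in\mathbb R^D$ by $\|\mathbf A\mathbf x-\mathbf A\mathbf x'\|_2$. The $R$ rows of $\mathbf A$ are called projection vectors. Supervision usually comes from class labels, and the learned metric is often used to rank candidates, such as diagnoses for a patient.

Xie, Wu, Zhu and Xing [3] ask for three properties of such a metric. It should be *compact*, using few projection vectors. It should be *balanced*, serving rare classes as well as frequent ones. It should also be *generalizable*. In their experiments, between 53 and 143 projection vectors serve 2833 classes.

The available theory leaves three questions open. First, why should far fewer vectors than classes be enough? The balancedness theorem of [3] assumes $R\ge K-1$ and small within-class noise. Random projection needs a margin, which a separating metric need not have. Second, must the sample size grow with the number of parameters of the metric? Third, how many examples does an individual rare class need?

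We answer these questions for shortlisting. The predictor returns at most $\varepsilon K$ classes and must include the true one. When it succeeds, the true class is ranked above all but at most an $\varepsilon$ fraction of its rivals, so the guarantee also bounds the area under the ROC curve for ranking classes. With $m=\min(R,K)$, the contributions are as follows.

- We prove that separation alone forces the between-class variance to be at least a constant times $m^{-1/2}$ of the typical squared spread within the span of the class means.
- We compress any separating metric to $\widetilde O(\sqrt m)$ projection vectors that shortlist every training example correctly.
- We give a learner that misses class $k$, of probability $p_k$, with probability $\widetilde O((1+D/K)\sqrt m/(np_k))$, simultaneously for all $k$. For unrestricted metrics it needs one semidefinite feasibility problem and polynomial-time post-processing.
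- We prove that the number of vectors and the sample complexity are optimal up to logarithmic factors when $K\le D/2$.

Here $n$ is the sample size, $\varepsilon$ is fixed, and $\widetilde O$ hides logarithmic factors.

## 2 Related Works

### 2.1 Sample Complexity of Metric Learning

Verma and Branson [4], Cao et al. [5] and Xie et al. [3] bound the generalization error of Lipschitz losses through the dimension or a norm of the metric. The bound of [4] for a downstream classifier contains a term of order $D^2$. Mason et al. [6] learn rank-$R$ metrics from about $RD$ triplets. Alon et al. [7] show that parameter counting is essentially tight for embeddings learned from independent comparisons. Hieu and Ledent [8] treat tuples formed from a common labeled pool, through covering numbers of the representation class.

Multiclass linear prediction has sample complexity $\widetilde\Theta(KD)$ [9]. List learning is characterized by combinatorial dimensions [10, 11], but those results do not evaluate the dimensions for data separated by a metric. We borrow from Brukhim et al. [12] the idea of building a list by repeatedly covering the remaining examples.

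### 2.2 Dimension Reduction

Projecting onto the span of the class means is classical and leaves $K-1$ dimensions. Nearest-mean rules under a learned metric are studied in [13]. Random projection [14] preserves classification and retrieval when a margin is assumed [15, 16]. Our contribution is to derive a margin from separation alone.

For spherical Gaussian mixtures, Vempala and Wang [17] show that means about $K^{1/4}$ standard deviations apart suffice for clustering by distances in the span of the means. Theorem 1 can be read as a distribution-free converse. Its proof uses the positivity of tensor powers, an idea from the theory of spherical codes [18, 19].

## 3 Preliminaries

**Separation.** A dataset of examples $(\mathbf x,y)\in\mathbb R^D\times[K]$ is *separated* by $\mathbf A\in\mathbb R^{R\times D}$ if every two examples satisfy
$$\|\mathbf A(\mathbf x-\mathbf x')\|\le1\ \text{ when }y=y',\qquad \|\mathbf A(\mathbf x-\mathbf x')\|\ge1\ \text{ when }y\ne y'.\tag{1}$$
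Ties and repeated examples are allowed. A distribution is separated by $\mathbf A$ if two independent examples satisfy (1) almost surely. Throughout, $m=\min(R,K)$.

**Prototype Shortlists.** A *stage* consists of a matrix $\mathbf B\in\mathbb R^{q\times D}$ with $q\ge1$, a set of active classes, a prototype $\mathbf z_k\in\mathbb R^q$ for each active class, and an integer $\ell\in[K]$. On input $\mathbf x$, the stage lists an active class $k$ if fewer than $\ell$ other prototypes are at least as close to $\mathbf B\mathbf x$ as $\mathbf z_k$ is. It therefore lists at most $\ell$ classes.

A *prototype shortlist* is the union of $T$ stages with common $q$ and $\ell$. Its *length* is $T\ell$. Its *size* $Q=Tq$ is its total number of projection vectors.

## 4 Metric Compression

Within-class and between-class distances in (1) can be equal, so a random projection need not preserve separation. We preserve comparisons between class means instead.

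Work in the image of $\mathbf A$. Let $\boldsymbol\mu_k$ be the class means and let $\mathbf P$ project onto the span of their differences. For $\mathbf x$ in class $j$, the comparison with class $k$ is decided by
$$\Gamma_k(\mathbf x):=\|\mathbf x-\boldsymbol\mu_k\|^2-\|\mathbf x-\boldsymbol\mu_j\|^2=\big\langle2\mathbf P(\mathbf x-\boldsymbol\mu_j)+\boldsymbol\mu_j-\boldsymbol\mu_k,\ \boldsymbol\mu_j-\boldsymbol\mu_k\big\rangle.\tag{2}$$
Write $\Delta_{jk}=\|\boldsymbol\mu_j-\boldsymbol\mu_k\|^2$. After trimming the classes, we show that many examples have two properties against most rivals, up to logarithmic factors:

1. $\Gamma_k(\mathbf x)$ is at least of order $\Delta_{jk}$.
2. $\|\mathbf P(\mathbf x-\boldsymbol\mu_j)\|^2$ is at most of order $\sqrt m\,\Delta_{jk}$.

The two vectors in (2) then have cosine at least about $m^{-1/4}$. A random projection to about $\sqrt m$ dimensions preserves the sign of their inner product.

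## 5 Algorithm

**Finding a Metric.** The constraints (1) are linear in $\mathbf M=\mathbf A^\top\mathbf A\succeq0$. Any feasible $\mathbf M$ can be used, and $R$ denotes an upper bound on its rank.

**Compression.** For $n\ge3$ examples, set
$$\beta=4\ln n,\qquad \eta=\frac1{16\beta},\qquad T=\lfloor8\beta^3\rfloor+1,\qquad b=\Big\lfloor\frac{\varepsilon K}{2T}\Big\rfloor,\qquad \ell=2b.$$
If $b<4\beta$, use the single stage of Lemma 1. Otherwise repeat the following round until every example is listed correctly. Let $U_k$ be the examples of class $k$ not yet listed correctly, and call $k$ active if $U_k\neq\emptyset$.

1. For each active class, start from $S_k=U_k$. Define
$$\sigma(\mathbf x)=1-\frac1{|S_k|}\sum_{\mathbf x'\in S_k}\|\mathbf A(\mathbf x-\mathbf x')\|^2,$$
and let $a_k$ be the mean of $\sigma$ on $S_k$. While some $\mathbf x\in S_k$ has $\sigma(\mathbf x)>\beta a_k$, delete it and recompute.
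2. Let $\boldsymbol\mu_k$ be the mean of $\mathbf AS_k$, and let $\mathbf P$ project onto the span of the differences of these means.
3. Draw $\mathbf G$ with $q$ rows and independent $N(0,1/q)$ entries, where $q$ is given in (6). Form the stage $\mathbf B=\mathbf{GPA}$, $\mathbf z_k=\mathbf{GP}\boldsymbol\mu_k$. Redraw $\mathbf G$ until, for at least half of the active classes, at least an $\eta$ fraction of $U_k$ is listed correctly.

**Balancing.** Given $2n$ examples, run the preceding steps on the first $n$ with parameter $\varepsilon/2$. Count the misses of each class on the other $n$. Add the $\lfloor\varepsilon K/2\rfloor$ classes with the most misses to every list.

**Computational Complexity.** Compression and balancing take an expected polynomial number of arithmetic operations. Finding $\mathbf M$ without a rank constraint is a convex problem and gives $m\le K$. Imposing a smaller rank makes that step nonconvex.

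## 6 Theoretical Analysis

### 6.1 Analysis of Compactness

The first theorem says that separated classes cannot spread widely in a low-dimensional subspace unless their means are spread too.

**Theorem 1.** *Let $s\ge2$ nonempty finite classes in a Euclidean space be separated by the identity. Draw $\mathbf x$ by choosing a uniform class and then a uniform example in it. Let $\boldsymbol\mu=\mathbb E\mathbf x$, let $\boldsymbol\mu_k$ be the class means, and put $\alpha=\frac1s\sum_k\|\boldsymbol\mu_k-\boldsymbol\mu\|^2$. Let $\mathbf P$ be any orthogonal projection of rank at most $m$. If $\theta,\eta>0$ and $\Pr(\|\mathbf P(\mathbf x-\boldsymbol\mu)\|^2\ge\theta)\ge\eta$, then*
$$\theta\le\frac{16\alpha}{\eta^2}\Big(\sqrt m+\frac m{\sqrt s}\Big).$$

For the span of the centered means we may take $m\le s$. The median of $\|\mathbf P(\mathbf x-\boldsymbol\mu)\|^2$ is then at most $128\sqrt m\,\alpha$.

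**Theorem 2.** *Let $n\ge3$ examples with labels in $[K]$ be separated by $R$ projection vectors, and let $1/K\le\varepsilon\le1$. Compression returns a prototype shortlist of length at most $\varepsilon K$ that lists the true class of every example. It has $O(\log^3n)$ stages and size*
$$Q=O\big(\varepsilon^{-5/2}\sqrt m\,\log^{18}n\big).$$

The bound involves neither $D$, nor a margin, nor the class frequencies. It applies equally to the output of a nonlinear embedding that separates the classes.

### 6.2 Analysis of Balancedness and Generalization Error

**Theorem 3.** *Let a distribution with class probabilities $p_k>0$ be separated by $R$ projection vectors. Let $2/K\le\varepsilon\le1$, $n\ge3$ and $0<\delta<1$. Run the algorithm on $2n$ independent examples, using a separating metric of rank at most $R$. The output $L$ satisfies $|L(\mathbf x)|\le\varepsilon K$ for all $\mathbf x$. With probability at least $1-\delta$, every class $k$ satisfies*
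$$\Pr\big(k\notin L(\mathbf x)\mid y=k\big)\le\frac{C}{np_k}\Big(\varepsilon^{-7/2}\Big(1+\frac DK\Big)\sqrt m\,\log^{19}(nK)+\log\frac K\delta\Big),$$
*where $C$ is an absolute constant.*

This has two implications for fixed $\varepsilon$. First, the overall miss probability is $\widetilde O((D+K)\sqrt m/n)$, which improves on parameter counting by a factor $\sqrt m$. Second, the bound for a class depends on the frequencies only through its own expected count $np_k$. For an unrestricted metric and $K\le D$, about $D/\sqrt K$ examples suffice for each class. This requirement falls as classes are added.

### 6.3 Lower Bounds

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $D$, all $2\le K\le D/2$ and all $R\ge1$.*

- *(a) For every $n$ and every learner returning lists of at most $K/2$ classes, there is a distribution with equally likely classes, separated by $R$ projection vectors, on which the expected miss probability after $n$ examples is at least*
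$$c\min\Big(1,\frac{D\sqrt m}{n\ln^2D}\Big).$$
- *(b) Some dataset of $\lceil D\sqrt m\rceil$ examples, separated by $R$ projection vectors, has no correct prototype shortlist of length at most $K/2$ and size below $c\sqrt m/\ln^3D$.*
- *(c) If each class is only required to be separable from the others by a hyperplane, then (a) holds with $DK$ in place of $D\sqrt m$.*

Thus Theorems 2 and 3 are optimal up to logarithmic factors for fixed $\varepsilon\le1/2$ and $K\le D/2$. By (c), the saving is due to the metric structure.

**Orthogonality does not change these rates.** For $\lambda\ge\|\mathbf A\|_{\rm op}$, the matrix $[\mathbf A/\lambda,\ (\mathbf I-\mathbf A\mathbf A^\top/\lambda^2)^{1/2}]$ has orthonormal rows and separates the points $(\lambda\mathbf x,\mathbf 0)$. After at most doubling $D$, the lower bounds therefore hold for metrics at which the nonconvex orthogonality regularizers of [3] vanish.

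**A shortlist is necessary.** In $\mathbb R^K$, give each point $(\mathbf e_j+\mathbf e_k)/\sqrt2$, $j<k$, either label $j$ or label $k$. All $2^{\binom K2}$ labelings are separated by the identity. By Lemma 6, lists of length one require size $\Omega(K/\log K)$ for some of them.

## 7 Conclusions

For $K\le D/2$, shortlisting classes separated by $R$ projection vectors takes $\widetilde\Theta(\sqrt{\min(R,K)})$ vectors and $\widetilde\Theta(D\sqrt{\min(R,K)})$ examples in the worst case. The learning guarantee holds for each class individually.

The results concern ranking classes, and do not give a classifier for pairs of new examples. The logarithmic factors and the dependence on $\varepsilon$ have not been optimized. We leave open the optimal rate for $K\gg D$, and whether a convex program attains the rate for $R\ll K$.

## Appendix A: Proof of Theorem 1

Translate so that $\boldsymbol\mu=\mathbf 0$. Let $\mathbf x,\mathbf x'$ be independent, and define
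$$g=\langle\mathbf x,\mathbf x'\rangle,\qquad h(\mathbf x)=\tfrac12\|\mathbf x\|^2-\tfrac14,\qquad f=\tfrac12\big(1-\|\mathbf x-\mathbf x'\|^2\big)=g-h(\mathbf x)-h(\mathbf x').$$
By separation, $f\ge0$ on similar pairs (same class) and $f\le0$ on dissimilar pairs. A pair is similar with probability $1/s$.

**First moments.** Conditioning on similarity leaves both marginals unchanged. Also $\mathbb E_{\rm sim}g=\alpha$ and $\mathbb Eg=0$. Hence
$$\alpha=\mathbb E_{\rm sim}f-\mathbb Ef=\big(1-\tfrac1s\big)\big(\mathbb E_{\rm sim}|f|+\mathbb E_{\rm dis}|f|\big).$$
Since $s\ge2$, this gives $\mathbb E|f|\le\alpha$ and $\mathbb Ef_+\le2\alpha/s$, where $f_+=\max(f,0)$. Moreover $h(\mathbf x)=\frac12\mathbb Ef-\mathbb E_{\mathbf x'}f$. Therefore $\mathbb E|h|\le3\alpha/2$ and $\mathbb E|g|\le4\alpha$.

**A test kernel.** Let
$$E=\{\mathbf x:\ \|\mathbf P\mathbf x\|^2\ge\theta,\ |h(\mathbf x)|\le3\alpha/\eta\}.$$
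Markov's inequality gives $\Pr(E)\ge\eta/2$. Put $\boldsymbol\phi(\mathbf x)=\mathbf P\mathbf x/\|\mathbf P\mathbf x\|$ on $E$ and $\boldsymbol\phi=\mathbf 0$ elsewhere. Let $\psi=\langle\boldsymbol\phi(\mathbf x),\boldsymbol\phi(\mathbf x')\rangle$.

The matrix $\mathbb E\boldsymbol\phi\boldsymbol\phi^\top$ has rank at most $m$ and trace $\Pr(E)$, so
$$V:=\mathbb E\psi^2=\|\mathbb E\boldsymbol\phi\boldsymbol\phi^\top\|_F^2\ge\frac{\eta^2}{4m}.\tag{3}$$
Furthermore,
$$\mathbb E[g\psi]=\|\mathbb E\,\mathbf x\boldsymbol\phi^\top\|_F^2\ge\|\mathbb E\,\mathbf P\mathbf x\boldsymbol\phi^\top\|_F^2=\mathbb E\big[\|\mathbf P\mathbf x\|\,\|\mathbf P\mathbf x'\|\,\psi^2\big]\ge\theta V.\tag{4}$$

**Third moments.** We have $\mathbb E[g\psi^2]=\|\mathbb E\,\mathbf x\otimes\boldsymbol\phi\otimes\boldsymbol\phi\|^2\ge0$. On $E\times E$ we have $g_+\le f_++6\alpha/\eta$, and everywhere $\psi^2\le1$. Since $|g|=2g_+-g$,
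$$\mathbb E[|g|\psi^2]\le2\,\mathbb E[g_+\psi^2]\le\frac{12\alpha V}\eta+\frac{4\alpha}s.$$
By (4) and Cauchy–Schwarz,
$$\theta^2V^2\le\mathbb E|g|\cdot\mathbb E[|g|\psi^2]\le\frac{48\alpha^2V}\eta+\frac{16\alpha^2}s.$$
Divide by $V^2$ and use (3) to get
$$\theta^2\le\frac{192\alpha^2m}{\eta^3}+\frac{256\alpha^2m^2}{s\eta^4}.$$
Taking square roots and using $\eta\le1$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

### B.1 Proof Outline

In this appendix we identify $\mathbf x$ with $\mathbf A\mathbf x$. The first lemma handles short lists. It follows the usual proof of Jung's theorem.

**Lemma 1.** *A single stage with $q=m$ and $\ell=1$ lists every example correctly.*

Now assume $b\ge4\beta$ and consider a round with $s$ active classes. If $s\le\ell$, the stage lists every active class. We therefore assume $s>\ell$.

**Lemma 2.** *After trimming, every active class $j$ has the following properties.*

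- *$|S_j|\ge|U_j|/2$ and $a_j\ge1/n$.*
- *The set $H_j=\{\mathbf x\in S_j:\sigma(\mathbf x)\ge3a_j/4\}$ has at least $4\eta|S_j|$ elements.*
- *The variance of $S_j$ along any unit vector is at most $\beta a_j/2$.*

**Lemma 3.** *For active classes $j\ne k$ we have $\Delta_{jk}\ge1/n$. For $0<\gamma\le1/2$ and uniform $\mathbf x\in S_j$,*
$$\Pr\big(\mathbf x\in H_j,\ \Gamma_k(\mathbf x)<\gamma\Delta_{jk}\big)\le32\beta\gamma.$$

Let $\rho_j$ be the distance from $\boldsymbol\mu_j$ to its $b$-th nearest other mean, and set
$$\Lambda=257\,\eta^{-2}\big(\sqrt m+m\sqrt{2\beta/b}\big).\tag{5}$$
Call class $j$ *bad* if more than an $\eta$ fraction of $S_j$ satisfies $\|\mathbf P(\mathbf x-\boldsymbol\mu_j)\|^2>\Lambda\rho_j^2$.

**Lemma 4.** *At most $s/2$ classes are bad.*

For a sufficiently large absolute constant $C_0$, set
$$\gamma=\frac{\eta b}{32\beta K},\qquad q=\lceil C_0\Lambda\gamma^{-2}\ln n\rceil.\tag{6}$$

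**Lemma 5.** *With probability at least $1/2$, the stage correctly lists at least an $\eta$ fraction of $U_j$ for every active class $j$ that is not bad.*

We now deduce the theorem. If $b<4\beta$, then $K=O(\beta^4/\varepsilon)$. Lemma 1 gives size $m\le\sqrt{mK}=O(\varepsilon^{-1/2}\sqrt m\,\beta^2)$, as required.

Otherwise Lemmas 4 and 5 show that each draw of $\mathbf G$ is accepted with probability at least $1/2$. Consider the potential
$$\Phi=\sum_{k\text{ active}}(1+\ln|U_k|).$$
Initially $\Phi\le n$, and always $\Phi\le s\beta$. A class that loses at least an $\eta$ fraction of $U_k$ lowers $\Phi$ by at least $\eta$, including when it becomes empty. Each round therefore lowers $\Phi$ by at least $s\eta/2\ge\Phi/(32\beta^2)$. After $T>32\beta^2\ln n$ rounds we have $\Phi<1$, so no class is active.

The length is at most $2bT\le\varepsilon K$. Finally, $K/b\le4T/\varepsilon$ and $m/\sqrt b\le\sqrt m\sqrt{K/b}$. Hence
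$$Tq=O\big(T\beta^{15/2}(T/\varepsilon)^{5/2}\sqrt m\big)=O\big(\varepsilon^{-5/2}\sqrt m\,\beta^{18}\big).\qquad∎$$

### B.2 Proof of Lemma 1

Let the smallest ball containing a nonempty class $k$ have center $\mathbf c_k$ and radius $r_k$. The center is the mean of a distribution on the class points lying on the boundary. Two independent draws from it have mean squared distance $2r_k^2$. They coincide with positive probability and are never farther apart than 1, so $r_k^2<1/2$.

For $\mathbf x$ in another class $j$, averaging (1) over this distribution gives $\|\mathbf x-\mathbf c_k\|^2+r_k^2\ge1$. Thus
$$\|\mathbf x-\mathbf c_k\|^2>\tfrac12>\|\mathbf x-\mathbf c_j\|^2.$$
Projection onto the span of the differences of the centers preserves these comparisons. That span has dimension at most $m$. ∎

### B.3 Proof of Lemma 2

Drop the index $j$. Put $w(\mathbf x,\mathbf x')=1-\|\mathbf x-\mathbf x'\|^2\in[0,1]$ and
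$$F=\sum_{\mathbf x,\mathbf x'\in S}w(\mathbf x,\mathbf x')=|S|^2a.$$
The diagonal terms give $F\ge|S|$, so $a\ge1/n$. A singleton is never trimmed, so $F\ge1$ throughout.

Deleting $\mathbf x$ lowers $F$ by at least $|S|\sigma(\mathbf x)>\beta F/|S|$. After $t$ deletions, $1\le F\le n^2e^{-\beta t/|U|}$. Hence $t\le|U|/2$.

At the end $0\le\sigma\le\beta a$. Thus $a\le3a/4+\beta a|H|/|S|$, which gives $|H|/|S|\ge1/(4\beta)=4\eta$.

For a unit vector $\mathbf v$, let $z(\mathbf x)=\langle\mathbf x-\boldsymbol\mu,\mathbf v\rangle$, which has mean zero on $S$. Since $w$ is symmetric and nonnegative,
$$(\mathbb Ez^2)^2\le\|\mathbb E\,z(\mathbf x)\mathbf x\|^2=\tfrac12\mathbb E[z(\mathbf x)z(\mathbf x')w(\mathbf x,\mathbf x')]\le\tfrac12\mathbb E[z^2\sigma]\le\tfrac12\beta a\,\mathbb Ez^2.\qquad∎$$

### B.4 Proof of Lemma 3

The total variance of $S_k$ is $(1-a_k)/2$. For $\mathbf x\in S_j$, averaging squared distances over $S_k$ and over $S_j$ gives
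$$\|\mathbf x-\boldsymbol\mu_k\|^2+\frac{1-a_k}2\ge1,\qquad\|\mathbf x-\boldsymbol\mu_j\|^2+\frac{1-a_j}2=1-\sigma(\mathbf x).$$
Therefore $\Gamma_k(\mathbf x)\ge\sigma(\mathbf x)+(a_k-a_j)/2$. Averaging over $S_j$ gives $\Delta_{jk}\ge(a_j+a_k)/2\ge1/n$. On $H_j$ we get $\Gamma_k\ge a_j/4$.

If $a_j\ge4\gamma\Delta_{jk}$, the event in the lemma is empty. Otherwise, by (2) and Lemma 2, $\Gamma_k$ has mean $\Delta_{jk}$ and variance at most $2\beta a_j\Delta_{jk}$. Chebyshev's inequality gives
$$\Pr(\Gamma_k<\Delta_{jk}/2)\le8\beta a_j/\Delta_{jk}\le32\beta\gamma.\qquad∎$$

### B.5 Proof of Lemma 4

Since $\|\mathbf x-\boldsymbol\mu_j\|\le1$ on $S_j$, a bad class has $\rho_j<1$. By Lemma 3, $\rho_j\ge n^{-1/2}$. These values lie in at most $\beta$ dyadic intervals.

Suppose more than $s/2$ classes are bad. Then at least $s/(2\beta)$ of them have $\rho_j$ in one interval $[\rho/2,\rho)$. Each of their means is within distance $\rho$ of at least $b$ means. By double counting, some mean is within distance $\rho$ of the means of $s'\ge b/(2\beta)\ge2$ of these bad classes.

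Apply Theorem 1 to these $s'$ sets $S_j$. Their means lie in a ball of radius $\rho$, so $\alpha\le\rho^2$ and $\|\boldsymbol\mu_j-\boldsymbol\mu\|\le2\rho$. With probability at least $\eta$,
$$\|\mathbf P(\mathbf x-\boldsymbol\mu)\|\ge\sqrt\Lambda\,\rho/2-2\rho\ge\sqrt\Lambda\,\rho/4,$$
because $\Lambda\ge64$. Since $\mathbf P$ has rank at most $m$, Theorem 1 gives $\Lambda\le256\eta^{-2}(\sqrt m+m/\sqrt{s'})$. This contradicts (5). ∎

### B.6 Proof of Lemma 5

Fix an active class $j$ that is not bad. By Lemma 3 and Markov's inequality, at most a fraction $32\beta\gamma K/b=\eta$ of $S_j$ lies in $H_j$ and has $b$ or more rivals with $\Gamma_k(\mathbf x)<\gamma\Delta_{jk}$. Remove these points from $H_j$. Also remove the points with $\|\mathbf P(\mathbf x-\boldsymbol\mu_j)\|^2>\Lambda\rho_j^2$. At least $2\eta|S_j|\ge\eta|U_j|$ points remain.

At most $b-1$ rivals have $\Delta_{jk}<\rho_j^2$. So for each remaining $\mathbf x$, all but at most $2b-2$ rivals satisfy
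$$\Gamma_k(\mathbf x)\ge\gamma\Delta_{jk},\qquad\|\mathbf P(\mathbf x-\boldsymbol\mu_j)\|^2\le\Lambda\Delta_{jk}.$$
For such a rival, let $\mathbf u,\mathbf v$ be the two vectors in (2). Then $\|\mathbf u\|\|\mathbf v\|\le3\sqrt\Lambda\,\Delta_{jk}$.

We use the Johnson–Lindenstrauss lemma in the following form [14, 15]. Given $N$ pairs of vectors and $0<\zeta<1$, a Gaussian matrix with $O(\zeta^{-2}\log2N)$ rows satisfies
$$|\langle\mathbf G\mathbf u,\mathbf G\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle|\le\zeta\|\mathbf u\|\|\mathbf v\|$$
for all the pairs, with probability at least $1/2$. Apply it with $\zeta=\gamma/(4\sqrt\Lambda)$ to the at most $n^2$ pairs above, over all classes $j$. Then
$$\|\mathbf{GP}(\mathbf x-\boldsymbol\mu_k)\|^2-\|\mathbf{GP}(\mathbf x-\boldsymbol\mu_j)\|^2=\langle\mathbf G\mathbf u,\mathbf G\mathbf v\rangle\ge\gamma\Delta_{jk}/4>0.$$
Fewer than $\ell=2b$ other prototypes are therefore as close as $\mathbf z_j$, and $j$ is listed. ∎

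## Appendix C: Proof of Theorem 3

**Lemma 6.** *On any $N$ labeled examples, prototype shortlists of size at most $Q$ produce at most $\exp\big(O(Q(D+K)\log(2NKQ))\big)$ patterns of hits and misses.*

*Proof.* There are at most $Q^2K\,2^{KQ}$ choices of $T,q,\ell$ and the active sets. Once these are fixed, the pattern is determined by the signs of at most $NKQ$ expressions $\|\mathbf B\mathbf x-\mathbf z_k\|^2-\|\mathbf B\mathbf x-\mathbf z_y\|^2$. These are quadratic polynomials in at most $Q(D+K)$ real parameters. By Warren's theorem [20], $M$ quadratic polynomials in $d$ variables have at most $(C_1M)^d$ sign patterns, for an absolute constant $C_1$. ∎

Suppose a family has at most $\mathcal G$ error patterns on any $2n$ points. The standard consistency bound [21] says that, with probability $1-\delta$, every member with no error on $n$ independent examples has error $O((\log\mathcal G+\log(2/\delta))/n)$.

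Let $L_0$ be the shortlist built from the first half of the sample. Let $Q$ be the size bound of Theorem 2 at $\varepsilon/2$, and put $e_k=\Pr(y=k,\ k\notin L_0(\mathbf x))$. Since $L_0$ has no training error, with probability $1-\delta/2$,
$$n\sum_ke_k\le\kappa,\qquad\text{where }\ \kappa=O\big(Q(D+K)\log(nK)+\log(2/\delta)\big).$$

Let $N_k$ count the misses of class $k$ on the second half. Given $L_0$, each $N_k$ and their sum are binomial. By Chernoff bounds, with probability $1-\delta/2$,
$$\sum_kN_k\le2\kappa+O(\log(K/\delta)),\qquad ne_k\le2N_k+O(\log(K/\delta))\quad\text{for all }k.$$

A class added to every list is never missed. Every other class has
$$N_k\le\frac{\sum_jN_j}{\lfloor\varepsilon K/2\rfloor+1}\le\frac{2\sum_jN_j}{\varepsilon K}.$$
Since $\varepsilon K\ge2$, it follows that $ne_k=O(\kappa/(\varepsilon K)+\log(K/\delta))$. Divide by $np_k$ and substitute $Q$. ∎

## Appendix D: Proof of Theorem 4

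### D.1 A Separated Random Pool

Set $r=\lfloor D/K\rfloor$ if $m<\ln^4D$, and $r=\lfloor D\sqrt m/(K\ln^2D)\rfloor$ otherwise. In both cases $r\ge2$ and
$$N:=Kr\ge\frac{D\sqrt m}{2\ln^2D}.$$
Draw $\mathbf x_1,\dots,\mathbf x_N$ independently from $N(\mathbf 0,\mathbf I_D/D)$. Fix labels $y_i$ with $r$ points in each class.

**Lemma 7.** *With probability $1-o(1)$ as $D\to\infty$, this pool is separated by at most $m$ projection vectors.*

*Proof.* If $m<\ln^4D$, then $N\le D$ and the points are almost surely linearly independent. A single vector $\mathbf a$ with $\langle\mathbf a,\mathbf x_i\rangle=y_i$ separates them.

Otherwise fix unit vectors $\mathbf g_1,\dots,\mathbf g_K\in\mathbb R^m$ whose pairwise inner products have magnitude $O(\sqrt{\ln D/m})=o(1)$. Normalized random sign vectors have this property with positive probability. Put $\mathbf A=\sum_i\mathbf g_{y_i}\mathbf x_i^\top$.

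Since $N\le D^{3/2}$, with probability $1-o(1)$ the Gram matrix of the pool is entrywise within $O(\sqrt{\ln D/D})$ of the identity. Fix $i\ne j$, and condition only on $\mathbf x_i,\mathbf x_j$, assuming they satisfy these estimates. With $\mathbf d=\mathbf x_i-\mathbf x_j$, we have $\mathbf A\mathbf d=\mathbf w+\boldsymbol\xi$, where
$$\mathbf w=\langle\mathbf x_i,\mathbf d\rangle\mathbf g_{y_i}+\langle\mathbf x_j,\mathbf d\rangle\mathbf g_{y_j},\qquad\boldsymbol\xi\sim N(\mathbf 0,\boldsymbol\Sigma),\qquad\boldsymbol\Sigma=\frac{\|\mathbf d\|^2}D\sum_{l\ne i,j}\mathbf g_{y_l}\mathbf g_{y_l}^\top.$$
Here $\|\mathbf w\|^2=2\cdot\mathbf 1[y_i\ne y_j]+o(1)$. Since $m\le K\le D$, we also have
$$\operatorname{tr}\boldsymbol\Sigma=\frac{2(N-2)}D+o(1),\qquad\|\boldsymbol\Sigma\|_F=O\Big(\frac rD\,K\sqrt{\frac{\ln D}m}\Big)=O(\ln^{-3/2}D).$$

For $t\ge1$, Gaussian tail bounds [22] give, with probability at least $1-4e^{-t}$,
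$$\big|\|\boldsymbol\xi\|^2-\operatorname{tr}\boldsymbol\Sigma\big|\le4t\|\boldsymbol\Sigma\|_F,\qquad|\langle\mathbf w,\boldsymbol\xi\rangle|\le\|\mathbf w\|\sqrt{2t\|\boldsymbol\Sigma\|_F}.$$
Take $t=4\ln D$ and a union bound over at most $D^3$ pairs. With probability $1-o(1)$, uniformly in $i\ne j$,
$$\|\mathbf A(\mathbf x_i-\mathbf x_j)\|^2=\frac{2(N-2)}D+2\cdot\mathbf 1[y_i\ne y_j]+o(1).$$
Rescaling $\mathbf A$ gives (1). ∎

### D.2 Proof of the Three Statements

**(a)** In each class, call $r-1$ of the points *rare* and give each of them probability $\omega=1/(4\max(n,N))$. Put the rest of the class probability $1/K$ on its last point. Each rare point is absent from the sample with probability at least $3/4$.

Condition on the indices drawn, the observed points and the learner's output $L$. The unseen points are still independent Gaussian vectors. Let $u_k\le r-1$ count the unseen rare points of class $k$. Let $v_k$ be the probability that $L$ lists $k$ at a fresh Gaussian vector, so that $\sum_kv_k\le K/2$. The expected number of missed rare points is at least
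$$\sum_ku_k(1-v_k)\ge\sum_ku_k-\frac{K(r-1)}2.$$

Removing the conditioning, the expected fraction of rare points missed is at least $1/4$. This fraction is at most 1, and the pool is separated with probability at least $7/8$. So some separated pool has expected missed fraction at least $1/8$. For that pool the expected miss probability is at least
$$\frac{K(r-1)\,\omega}8\ge\frac1{64}\min\Big(1,\frac Nn\Big).$$

**(b)** Let $n=\lceil D\sqrt m\rceil$. Let $Q$ be the least size that suffices for all datasets in the statement. Lemma 1 gives $Q\le m$. Consider a learner that outputs a correct shortlist of length at most $K/2$ and size at most $Q$. By Lemma 6 and the consistency bound, its expected miss probability is $O(QD\ln D/n)$. Comparing with (a) gives $Q=\Omega(\sqrt m/\ln^3D)$.

**(c)** Take $r=\lfloor D/\ln^2D\rfloor$, and let $\mathbf v_k$ be the sum of the points of class $k$. Given $\mathbf x_i$, the product $\langle\mathbf v_k,\mathbf x_i\rangle$ equals $\mathbf 1[y_i=k]\,\|\mathbf x_i\|^2$ plus a centered Gaussian of variance at most $r\|\mathbf x_i\|^2/D$. With probability $1-o(1)$, all these products equal $\mathbf 1[y_i=k]+o(1)$. Each class is then separable from the others by a hyperplane. The argument of (a) applies with $N=Kr$. ∎
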